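# Exact Exchange Rates Between Diagnostic Assays: An Approach Through Complex Prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the problem of choosing between diagnostic tests, we determine how many individuals must be tested with one assay to replace a prevalence survey carried out with another. Replacement is meant in Blackwell's sense: the first data set can be converted into the second, with exactly the right distribution, by someone who does not know the prevalence. We allow any number of classes, and we assume a positivity condition that is necessary except in a boundary case. We prove that the cost per replaced test converges to the supremum of ratios of an explicit family of divergences. These are multivariate Rényi divergences in which prevalences may be negative and one prevalence may be complex. Comparable formulas were known only for finitely many states of nature. An example shows that their direct extension to surveys is wrong by an unbounded factor and that non-real prevalences cannot be omitted. Binary classification error and the Fisher information for prevalence both arise from the same family.

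## 1. Introduction

Programs that monitor an infectious disease often have to change tests. A reference assay may be withdrawn, or it may be too costly to deploy widely. A natural response is to resize the survey until the prevalence estimate has its former variance. However, survey data are also used to test hypotheses, trigger interventions, and assess unlikely scenarios. Matching one variance does not protect all of these uses. How many tests of the new kind are needed to guarantee that *no* analysis is worse off?

Patrone and Kearsley [1] recently asked which of several assays is best for classification and prevalence estimation. They proposed ranking assays by the largest Gershgorin radius $\rho_{\max}$ associated with a confusion matrix, and they showed that it bounds the errors of both tasks uniformly in prevalence. Such bounds do not say when one assay can stand in for another. That question belongs to Blackwell's comparison of experiments [2, 3], where exact exchange rates are known in three general settings: (i) for two states of nature, Mu, Pomatto, Strack, and Tamuz [4] expressed the rate through Rényi divergences; (ii) for finitely many states and outcomes, Farooq, Fritz, Haapasalo, and Tomamichel [5] obtained a multivariate analogue; and (iii) Haapasalo [6] extended this to continuous outcomes. In a survey the state is the prevalence, which ranges over a continuum. Exact comparisons over a continuum are available for special families with group structure [3], but we know of no counterpart of (i)–(iii).

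This manuscript supplies one. Theorem 1 identifies the exact exchange rate between two assays, with discrete or continuous readings and any number of classes. The formula evaluates the density of a reading at prevalences that no population can have: some entries are negative, and one prevalence vector is complex. The reason is that the law of a survey is a polynomial in the prevalence. A conversion that works for all genuine prevalences therefore satisfies the same identity at every complex one. It is easy to derive obstructions from this observation. The main work is to show that there are no others.

The formula also connects the two tasks studied in Ref. [1]. Consider the $L^1$ norm of the density of a reading, as a function of prevalence. At negative prevalences it gives the optimal binary classification error. Its curvature in imaginary directions gives the Fisher information for prevalence estimation.

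The main technical difficulty is that the separation theorem of Fritz [7], which underlies Refs. [5, 6], requires a certain ring to be a finite product of fields. This fails for a continuum of states. We instead use the pure-state method of Handelman [8] and of Burgdorf, Scheiderer, and Schweighofer [9] to obtain conversions with superexponentially small error, and we then remove the error. To identify the pure states, we classify the convex multiplicative functionals on positive polynomials. One step adapts the Krein–Naimark fixed-point argument for indefinite inner products [10]. Our use of Pólya's theorem follows Mossel and Peres [11]. Conditions at complex points also appear in work on positivity of the coefficients of high powers of a polynomial [12–14], which is closely related to the special case of an error-free source assay.

Two limitations should be noted. As in Ref. [1], the class-conditional densities are assumed known. Also, exact replacement protects every loss function, including those driven by very rare events, so it can cost much more than matching variances.

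Section 2 gives definitions. Section 3 states the theorem and makes two reductions. Section 4 classifies multiplicative functionals, and Section 5 completes the proof. Section 6 discusses consequences, an example, and open problems.

## 2. Setting, Definitions, and Assumptions

### 2.1. Mathematical Context: Surveys as Polynomial Experiments

There are $c\ge2$ classes. Under an assay $A$, an individual of class $k$ yields a reading $r\in\Gamma$ with density $p_k(r)$. Reading spaces are Borel subsets of Euclidean space or finite sets; in the latter case, integrals are sums. We assume that $p_1,\dots,p_c$ are linearly independent, so that prevalence is identifiable.

Eliminating $q_c=1-q_1-\dots-q_{c-1}$, we regard the prevalence $q$ as a point of a simplex $\Delta\subset\mathbb R^d$, where $d=c-1$. Let $o$ be the barycenter of $\Delta$. A random individual yields a reading with density
$$a_r(q)=\sum_{k=1}^c q_kp_k(r).$$
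Let $\mathcal P$ be the algebra of real polynomials in $q$. Write $\|f\|$ for the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative.

**Definition 1.** An **experiment** $X$ is a measurable family of polynomials $x_r=\pi_r\bar x_r$, called its outcomes, which are nonnegative on $\Delta$ and satisfy $\int x_r\,dr=1$. We require that $\pi_r=x_r(o)>0$ and that the normalized outcomes $\bar x_r$ have bounded degree and bounded coefficients.

Every assay is an experiment, once readings at which all $p_k$ vanish are discarded. The product $XY$ has outcomes $x_ry_t$. Thus $A^s$ is a survey of $s$ independent individuals, with outcomes $a_{\mathbf r}=a_{r_1}\cdots a_{r_s}$.

**Definition 2.** We say that $X$ **replaces** $Y$, written $X\succeq Y$, if there is a Markov kernel $M$ such that
$$\int_D y_t\,dt=\int M(D\mid r)\,x_r\,dr \tag{1}$$
on $\Delta$ for every measurable $D$.

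If $X\succeq Y$, any procedure based on $Y$ can be run on $X$ with the same distribution of results at every prevalence. Otherwise, some prior and loss function strictly favor $Y$ [2, 3]. For a target experiment $B$, we seek the growth of
$$s(m)=\min\{s: A^s\succeq B^m\}.$$

Both sides of (1) are polynomials, so (1) holds on all of $\mathbb C^d$. This motivates the next definition.

**Definition 3.** The **extended prevalence set** of $A$ is
$$K=\{q\in\mathbb R^d: a_r(q)\ge0\text{ for almost every }r\}.$$
Let $\mathcal P_+$ be the cone of polynomials that are strictly positive on $K$. An experiment is **regular** if its normalized outcomes are bounded below on $K$ by a positive constant.

The set $K$ is closed and convex, and it contains $\Delta$. It is bounded because $\int|a_r(q)|\,dr=1$ on $K$ and the $p_k$ are independent. After discarding a null set, every $a_r$ is nonnegative on $K$. Then $\bar a_r\ge1-\lambda$ on $o+\lambda(K-o)$ for $0<\lambda<1$. Hence the $\bar a_r$ are uniformly positive on compact subsets of the interior of $K$.

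**Remark 1.** If $b_r(q)<0$ on a set of positive measure for some $q\in K$, then (1) shows that no $A^s$ replaces even one copy of $B$. Regularity is the strict form of this necessary condition. When $K=\Delta$, as for two Gaussian classes of equal variance, every assay with bounded likelihood ratios is regular. This includes every test whose confusion matrix has positive entries.

We use two operations on experiments. For a finite partition $U$ into sets of positive measure, the *coarsening* $X_U$ has outcomes $\int_Dx_r\,dr$ for $D\in U$. The *contamination* $X_\xi$ has outcomes
$$\pi_r\,\frac{\bar x_r+\xi}{1+\xi}.$$
If $X$ is regular, then so is $X_\xi$ for small negative $\xi$. For $\xi<\xi'$ we have $X_\xi\succeq X_{\xi'}$: keep the reading with probability $(1+\xi)/(1+\xi')$, and otherwise redraw it from $\pi$.

### 2.2. Key Properties of Divergences at Complex Prevalence

For a functional $\Phi$ on polynomials, write $\Phi(X)=\int\Phi(x_r)\,dr$. For $z\in\mathbb C^d$, a finite positive measure $\mu$ of mass $|\mu|\ge 0$, and a probability measure $\alpha$, set
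$$F_{z,\mu}(f)=|f(z)|^{1+|\mu|}\exp\Big(-\int\log f\,d\mu\Big),\qquad G_\alpha(f)=\exp\int\log f\,d\alpha. \tag{2}$$

**Definition 4.** A **divergence** is one of the quantities
$$\mathcal D(X)=\log F_{z,\mu}(X)\qquad\text{or}\qquad \mathcal D(X)=-\log G_\alpha(X),$$
where $z\in\mathbb C^d$ is arbitrary and $\mu,\alpha$ are compactly supported in the interior of $K$. We write $\beta(A,B)$ for the least $\beta\in[0,\infty]$ such that $\mathcal D(B)\le\beta\,\mathcal D(A)$ for every divergence.

If $z$ and the supports of the measures lie in a fixed finite set of genuine prevalences, these are the multivariate Rényi divergences of Ref. [5], up to normalization. We need three properties.

**(P1)** Let $X\succeq Y$, and let $\Phi$ be continuous and sublinear on a convex cone containing the closure of the normalized outcomes of $X$. Then $\Phi(X)\ge\Phi(Y)$. Indeed, (1) gives $\bar y_t=\mathrm E[\bar x_r\mid t]$ under the joint law at prevalence $o$, so Jensen's inequality applies. The inequality reverses for superlinear $\Phi$.

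**(P2)** The functionals (2) are multiplicative. The geometric mean $G_\alpha$ is superlinear. The functional $F_{z,\mu}$ is sublinear, because $(x,y)\mapsto x^{1+t}/y^t$ is sublinear, nondecreasing in $x$, and nonincreasing in $y$.

**(P3)** Consequently, on regular experiments and powers of $A$, divergences are finite, nonnegative, additive under products, and monotone under replacement.

## 3. The Exchange Rate Between Two Assays

**Theorem 1 (Exchange Rate).** *Let $A$ be an assay with linearly independent class densities, and let $B$ be a regular experiment. Then $s(m)$ is finite and $s(m)\ge\beta(A,B)\,m$ for every $m$. Moreover,*
$$\lim_{m\to\infty}\frac{s(m)}m=\beta(A,B)=\sup_{\mathcal D}\frac{\mathcal D(B)}{\mathcal D(A)},$$
*where ratios $0/0$ are omitted.*

The lower bound follows at once from (P3). We begin the converse with two lemmas, which let us pass to a slightly sharper target with finitely many outcomes.

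**Lemma 1 (Finite Replacement).** *Let $B$ be regular.*

*(a) For every small $\xi>0$, there is a finite partition $U$ with $(B_{-\xi})_U\succeq B$.*

*(b) There is a $k$ with $A^k\succeq B$.*

*(c) There is an $H\ge1$ such that, for every $s$, some linear map $E_s$ sends each polynomial $f$ of degree at most $s$ to a function on $\Gamma^s$ satisfying*
$$\int(E_sf)(\mathbf r)\,a_{\mathbf r}\,d\mathbf r=f,\qquad |E_sf|\le H^s\|f\|.$$

**Proof.** (a) Let $W$ be the span of all the polynomials $\int_Db_r\,dr$. It is finite-dimensional and contains almost every $b_r$. Choose a finite partition $U_0$ such that the outcomes of $B_{U_0}$ span $W$. The outcomes of $(B_{-\xi})_{U_0}$ then span $W$ as well. Hence there is a linear map $E$ sending each $f\in W$ to a function of the $U_0$-cell whose expectation under $B_{-\xi}$ is $f$.

For a refinement $U$ of $U_0$, let $e_r$ be $\bar b_r$ minus its $\pi$-average over the cell containing $r$. Then $e_r\in W$ and $\int\pi_re_r\,dr=0$. Since the $\bar b_r$ form a bounded set, we can choose $U$ so that $|Ee_r|\le\xi$. Given the cell $D\in U$, draw $r$ with density
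$$\pi_r\Big[(1-\xi)\frac{\mathbb I(r\in D)}{\pi(D)}+\xi+(Ee_r)(D)\Big].$$
This is nonnegative and integrates to one. Averaging over $D$ under $(B_{-\xi})_U$ gives $b_r$.

(b) By (a), we may assume that $B$ has finitely many outcomes $b_1,\dots,b_n\in\mathcal P_+$. Choose a compact convex neighborhood $K'$ of $K$ on which they are positive. For each $q\in\partial K'$, the set $D=\{r:a_r(q)<0\}$ has $\int_Da_r\,dr<0$ near $q$. Finitely many of these neighborhoods cover $\partial K'$. Let $U$ be the partition generated by the corresponding sets, and let $P(q)$ be the vector of outcomes of $A_U$.

The convex set $\{q:P(q)\ge0\}$ contains $K$ and misses $\partial K'$, so it lies in $K'$. It therefore contains no line, and the affine map $P$ has an affine left inverse $P^-$.

Let $\Sigma$ be the probability simplex on $U$. Let $\delta$ be the squared distance to the range of $P$, scaled so that $\delta\le1$ on $\Sigma$. The polynomials $b_i\circ P^-$ are positive on $\Sigma\cap\{\delta=0\}$, hence on $\Sigma\cap\{\delta\le\eta\}$ for some $\eta>0$. Thus for large $j$ the polynomials
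$$\tilde b_i=(1-\delta)^j\,(b_i\circ P^-)+\big(1-(1-\delta)^j\big)/n$$
are positive on all of $\Sigma$. They sum to one and satisfy $\tilde b_i\circ P=b_i$.

Pólya's theorem states that a form positive on $\Sigma$ has nonnegative coefficients after multiplication by any sufficiently high power of the sum of its variables [15]. So for large $k$, the forms of degree $k$ that agree with the $\tilde b_i$ on $\Sigma$ have nonnegative coefficients. These forms sum to $(\sum_Dy_D)^k$. Dividing their coefficients by the multinomial coefficients gives a kernel from the cell counts of $k$ readings to the outcomes of $B$.

(c) The map $P^-$ gives bounded functions $h_j(r)$ with $\int h_ja_r\,dr=q_j$. Let $H\ge1$ bound them. Send the monomial $q_{j_1}\cdots q_{j_l}$ to $h_{j_1}(r_1)\cdots h_{j_l}(r_l)$, and extend linearly. ∎

**Lemma 2 (Cost of Sharpening).** *If $B$ is regular, there is a constant $C$ such that, for all small $|\xi|$ and all divergences,*
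$$|\mathcal D(B_\xi)-\mathcal D(B)|\le C|\xi|\,\mathcal D(A).$$
*In particular, $\beta(A,B_\xi)\to\beta(A,B)$ as $\xi\to0$.*

**Proof.** Choose $\kappa\in(0,1/2]$ with $\bar b_r\ge2\kappa$ on $K$, and choose $k$ with $A^k\succeq B_{-\kappa}$. Then $\mathcal D(B_\xi)\le k\mathcal D(A)$ for $|\xi|\le\kappa$. Let $\Phi$ be the functional in (2) that defines $\mathcal D$, and put
$$J(\xi)=(1+\xi)\Phi(B_\xi)=\int\Phi(\bar b_r+\xi)\,\pi_r\,dr.$$
Recall that a convex or concave function bounded in absolute value by $N$ on $[-\kappa,\kappa]$ has Lipschitz constant at most $4N/\kappa$ on $[-\kappa/2,\kappa/2]$. The implied constants below depend only on $k$ and $\kappa$.

Suppose first that $\Phi=G_\alpha$, or that $\mathcal D(A)\le1$. The function $J(\xi)-1-\xi=(1+\xi)(\Phi(B_\xi)-1)$ is concave or convex, and it is $O(\mathcal D(A))$. So $\Phi(B_\xi)$ has Lipschitz constant $O(\mathcal D(A))$. Since $\Phi(B_\xi)\ge\kappa/2$, the same holds for its logarithm.

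Now let $\Phi=F_{z,\mu}$ and $\mathcal D(A)>1$. Put $f=\bar b_r+\xi$ and $\Phi_\pm=\Phi(f\pm\delta)$, where $|\xi\pm\delta|\le\kappa$. Since $f^2=(f-\delta)(f+\delta)+\delta^2$, property (P2) gives $\Phi(f)^2\le\Phi_-\Phi_++\delta^2$. It also gives $2\Phi(f)\le\Phi_-+\Phi_+$. Therefore
$$(1+\Phi(f))^2\le e^{\delta^2}(1+\Phi_-)(1+\Phi_+).$$
By the Cauchy–Schwarz inequality, $\log(1+J(\xi))+\xi^2/2$ is midpoint convex. Being continuous, it is convex. It lies between $0$ and $k\mathcal D(A)+2$, so it has Lipschitz constant $O(\mathcal D(A))$. Because $J\ge1/2$, the same holds for $\log J(\xi)-\log(1+\xi)=\mathcal D(B_\xi)$. ∎

## 4. Classifying Multiplicative Functionals

Any functional with the properties in (P2) obstructs replacement. We now show that all such obstructions are accounted for by Definition 4.

**Definition 5.** A **character** is a map $\phi:\mathcal P_+\to[0,\infty)$ such that $\phi(fg)=\phi(f)\phi(g)$ and $\phi(t)=t$ for constants $t>0$. It is **convex** if it is subadditive and **concave** if it is superadditive.

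In each bounded degree, $\mathcal P_+$ is open, so convex and concave characters are locally Lipschitz there.

**Lemma 3 (Concave Characters).** *Every concave character is $G_\alpha$ for a probability measure $\alpha$ on $K$.*

**Proof.** Superadditivity gives $\phi(f)\le\phi(g)$ whenever $f<g$ on $K$. Hence $\phi>0$, and the map $\log f\mapsto\log\phi(f)$ is additive, monotone, and 1-Lipschitz in the supremum norm on $K$. Its domain is dense in $C(K)$. It therefore extends to a positive linear functional of mass one. ∎

**Lemma 4 (Convex Characters).** *Let $\phi$ be a convex character.*

*(a) If $\phi$ vanishes somewhere on $\mathcal P_+$, then $\phi=F_{z,\mu}$ for some $z\in\mathbb C^d$ and finite positive measure $\mu$ on $K$.*

*(b) Otherwise $\phi(f)=\exp\Lambda(\log f)$, where*
$$\Lambda(g)=g(z)+v\cdot\nabla g(z)-\tfrac12\sum_{i,j}S_{ij}\partial_{ij}g(z)-\int_{K\setminus\{z\}}\frac{g(q)-g(z)-\nabla g(z)\cdot(q-z)}{|q-z|^2}\,d\nu(q). \tag{3}$$
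*Here $z\in K$, $v\in\mathbb R^d$, the matrix $S$ is positive semidefinite, and $\nu$ is a finite positive measure.*

**Proof.** Let $\mathcal A$ be the algebra of fractions $g/f$ with $g\in\mathcal P$, $f\in\mathcal P_+$, and $\phi(f)>0$. Let $\mathcal A_+$ consist of its elements that are positive on $K$. The rule $\phi(g/f)=\phi(g)/\phi(f)$ extends $\phi$ to a sublinear multiplicative functional on $\mathcal A_+$.

By convexity, the limit
$$\Lambda(h)=\lim_{\tau\downarrow0}\frac{\phi(1+\tau h)-1}{\tau}$$
exists for each $h\in\mathcal A$. The identity $(1+\tau h)(1+\tau k)=1+\tau(h+k)+\tau^2hk$, together with local Lipschitz continuity in finite dimensions, shows that $\Lambda$ is additive. Being positively homogeneous, it is linear. Also $\Lambda(1)=1$. Subadditivity and multiplicativity give
$$\Lambda(f)\le\phi(f),\qquad \frac{d}{d\tau}\Big|_{\tau=0}\log\phi(f+\tau h)=\Lambda(h/f). \tag{4}$$
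The first relation holds for all $f\in\mathcal A_+$, and the second whenever $\phi(f)>0$. These derivatives are continuous in $f$ within each finite-dimensional subspace, since differentiable convex functions are continuously differentiable.

We will also use that a linear functional on $\mathcal A$ which is nonnegative on $\mathcal A_+$ is given by a unique positive measure on $K$. This follows from the Weierstrass and Riesz theorems.

*Proof of (a).* Suppose $\phi(f_0)=0$ with $f_0\in\mathcal P_+$. By (4), $\Lambda(f_0h)\le0$ for all $h\in\mathcal A_+$. Hence there is a finite positive measure $\mu$ on $K$ with
$$\Lambda(f_0h)=-\int f_0h\,d\mu\qquad(h\in\mathcal A).$$
Put $t=|\mu|$ and
$$\psi(f)=\Big(\phi(f)\exp\int\log f\,d\mu\Big)^{1/(1+t)}.$$
Along a segment $f+\tau f_0g$ in $\mathcal P_+$, the function $\psi$ is continuous. By (4), its derivative is zero wherever $\psi>0$. So it is constant on the segment, and $\psi(f)$ depends only on $f$ modulo $f_0$.

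Every polynomial is congruent modulo $f_0$ to an element of $\mathcal P_+$. Thus $\psi$ extends to a multiplicative function on $\mathcal P$, equal to the absolute value on constants.

To see that $\psi$ is subadditive, take $g_1,g_2\in\mathcal P$ and numbers $c_i>\psi(g_i)$. The multiples of $f_0$ are dense in $C(K)$, so we may choose representatives $f_i\equiv g_i$ tending uniformly on $K$ to the constants $c_i$. In the limit, $\phi(f_1+f_2)\le\phi(f_1)+\phi(f_2)$ becomes
$$\frac{\psi(g_1+g_2)^{1+t}}{(c_1+c_2)^t}\le\frac{\psi(g_1)^{1+t}}{c_1^t}+\frac{\psi(g_2)^{1+t}}{c_2^t}\le c_1+c_2.$$
Hence $\psi(g_1+g_2)\le c_1+c_2$, as required.

It follows that $\psi$ induces an absolute value on the fraction field of $\mathcal P/\ker\psi$, extending that of $\mathbb R$. By the Gelfand–Mazur theorem, such a field is $\mathbb R$ or $\mathbb C$ with the usual absolute value [16]. So $\psi(f)=|f(z)|$ for some $z\in\mathbb C^d$, which proves (a).

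*Proof of (b).* Now every element of $\mathcal A_+$ is invertible in $\mathcal A$. For small $\tau$, (4) gives $\Lambda(1+\tau h)\,\Lambda((1+\tau h)^{-1})\le1$. Substituting $(1+\tau h)^{-1}=1-\tau h+\tau^2h^2/(1+\tau h)$ and letting $\tau\to0$ yields
$$\Lambda(h^2)\le\Lambda(h)^2. \tag{5}$$

We next locate $z$. Extend $\Lambda$ to the complexification of $\mathcal A$. Let $\mathcal K$ be the set of complex linear functionals $\chi$ such that $\chi(1)=1$ and
$$\chi(h)=0\ \Longrightarrow\ \Lambda(h\bar h)\le0.$$
Applying this to $h-\chi(h)$ shows that $\mathcal K$ is equivalently described by
$$|\chi(h)-\Lambda(h)|^2\le|\Lambda(h)|^2-\Lambda(h\bar h)\quad\text{for all }h.$$
So $\mathcal K$ is convex and compact under pointwise convergence. By (5), it contains $\Lambda$.

Put $u_j=(q_j-i)/(q_j+i)$. Since $\Lambda(u_j\bar u_j)=1$, we have $\chi(u_j)\ne0$ for all $\chi\in\mathcal K$. Thus $\chi\mapsto\chi(u_j\,\cdot)/\chi(u_j)$ maps $\mathcal K$ continuously into itself. For $j=1$, the Schauder–Tychonoff theorem gives a fixed point. Hence for some $\zeta_1$ the set
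$$\{\chi\in\mathcal K:\chi(u_1h)=\zeta_1\chi(h)\text{ for all }h\}$$
is nonempty. It is compact, convex, and invariant under the remaining maps. Repeating the argument gives one $\chi\in\mathcal K$ with $\chi(u_jh)=\zeta_j\chi(h)$ for all $j$ and $h$.

Replacing $h$ by $(q_j+i)h$ gives $(1-\zeta_j)\chi(q_jh)=i(1+\zeta_j)\chi(h)$. So $\zeta_j\ne1$, and $\chi(q_jh)=z_j\chi(h)$ for some $z\in\mathbb C^d$. In particular, $f(z)\chi(1/f)=1$ for every $f\in\mathcal P_+$.

This forces $z\in K$. A non-real $z_j$ is excluded by taking $f=(q_j-z_j)(q_j-\bar z_j)$, and a real $z\notin K$ is excluded by taking $f=|q-z|^2$. Thus $\chi$ is evaluation at $z$, and
$$\Lambda(h^2)\le0\qquad\text{whenever }h\in\mathcal A\text{ and }h(z)=0.$$

For such an $h$ and $\tau\ge0$,
$$\frac d{d\tau}\log\phi(1+\tau h^2)=\Lambda\Big[\Big(\frac h{1+\tau h^2}\Big)^2+\tau\Big(\frac{h^2}{1+\tau h^2}\Big)^2\Big]\le0.$$
So $\phi(1+\tau h^2)\le1$. For $k\in\mathcal A_+$, (4) now gives $\Lambda(k)+\tau\Lambda(kh^2)\le\phi(k)$ for all $\tau>0$. Hence $\Lambda(kh^2)\le0$.

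Write $x=q-z$, and apply this with $h$ linear in $x$. We obtain a positive semidefinite matrix of measures $\nu_{ij}$ with $\Lambda(kx_ix_j)=-\int k\,d\nu_{ij}$. Its trace $\nu$ satisfies $|x|^2\nu_{ij}=x_ix_j\nu$, because both sides represent $-\Lambda(k|x|^2x_ix_j)$. Every $g\in\mathcal A$ has an expansion
$$g=g(z)+\nabla g(z)\cdot x+\sum_{i,j}g_{ij}x_ix_j,\qquad g_{ij}=g_{ji}\in\mathcal A.$$
This proves (3) on $\mathcal A$, with $v_i=\Lambda(x_i)$ and $S_{ij}=\nu_{ij}(\{z\})$.

The right side of (3) is continuous in the $C^2$ norm on $K$. Integrating (4) along the segment from $1$ to $f$ therefore gives $\log\phi(f)=\Lambda(\log f)$. ∎

The characters above may involve the boundary of $K$. To move them inside, define
$$(\mathsf S_\lambda f)(q)=f(o+\lambda(q-o)),\qquad 0<\lambda<1,$$
and apply $\mathsf S_\lambda$ to experiments outcome by outcome. Since $A$ has affine outcomes, $\mathsf S_\lambda A$ is a contamination of $A$. It is regular, and $A\succeq\mathsf S_\lambda A$.

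**Lemma 5 (No Further Obstructions).** *Let $Y$ be a finite regular experiment, and let $\beta=\beta(A,Y)$. Every convex character satisfies*
$$\phi(\mathsf S_\lambda Y)\le\phi(\mathsf S_\lambda A)^\beta.$$
*Every concave character satisfies the reverse inequality.*

**Proof.** Choose a compact convex neighborhood $K'$ of $K$ that $q\mapsto o+\lambda(q-o)$ maps into the interior of $K$. For $F_{z,\mu}$ and $G_\alpha$ with measures on $K'$, the claim follows from the definition of $\beta$ by a change of variables. This covers Lemmas 3 and 4(a).

In the case of Lemma 4(b), let $g$ range over the logarithms of the normalized outcomes of $\mathsf S_\lambda A$ and $\mathsf S_\lambda Y$. These have uniformly bounded derivatives of order at most three on $K'$. We claim that $\Lambda(g)$ is a uniform limit of expressions
$$g(z)+\int\big(g(z)-g\big)\,d\mu=\log F_{z,\mu}(e^g),$$
with $\mu$ a finite positive measure on $K'$.

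First remove a small ball about $z$ from the integral in (3), which causes a uniformly small error. Next collect the first-order terms as $v'\cdot\nabla g(z)$, and approximate them by $N[g(z)-g(z-v'/N)]$. Finally, write $S/2$ as a sum of matrices $ww^{\mathrm T}$, and approximate each $-\partial_w^2g(z)$ by
$$N^2[2g(z)-g(z+w/N)-g(z-w/N)].$$
For large $N$, the result has the stated form. This proves the claim, and the inequality passes to the limit. ∎

## 5. Constructing the Replacement

We encode replacement algebraically. Let $R$ be the real commutative algebra with basis $[f]T^k$, where $f\in\mathcal P_+$ and $k\ge0$, and with $[f][g]=[fg]$ and $[1]=1$. The symbol $T$ represents one test with $A$. For a finite regular experiment $X$, put $[X]=\sum_i[x_i]$.

Let $R_+$ be the set of nonnegative combinations of basis elements. Let $\sigma:R\to\mathcal P$ be the surjective homomorphism $[f]T^k\mapsto f$, and let $I$ be its kernel. Define $\mathcal C\subset I$ to consist of all finite sums of $R_+$-multiples of
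$$[f]+[g]-[f+g],\qquad \pm([tf]-t[f]),\qquad T^k-[X]. \tag{6}$$
Here $t>0$, and $X$ is a finite regular experiment with $A^k\succeq X$. Note that $[X]-1\in\mathcal C$ and $T-1\in\mathcal C$.

Put $X_0=T$. Let $X_1,X_2,\dots$ list the elements $[f]+[1-f]$ for which $f$ has rational coefficients and $0<f<1$ on $K$. By Lemma 1(b), there are integers $k_i\ge1$ with $T^{k_i}-X_i\in\mathcal C$. For $\varepsilon>0$, put $\eta_i=\varepsilon^{k_i}/2$. Let $\mathcal C_\varepsilon$ consist of all finite sums of elements
$$w\prod_i(1-\eta_iX_i)^{n_i},\qquad w\in\mathcal C,$$
where the $n_i$ are nonnegative integers and only finitely many are nonzero.

**Lemma 6 (Algebraic Certificate).** *Let $Y$ be a finite regular experiment, and let $p,m$ be positive integers with $p/m>\beta(A,Y)$. Then $T^p-[Y]^m\in\mathcal C_\varepsilon$ for every $\varepsilon>0$.*

**Proof.** Write $w\le w'$ if $w'-w\in\mathcal C_\varepsilon$. Put $\omega=T-1$ and $\beta=\beta(A,Y)$.

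*Step 1: every element of $I$ lies between two multiples of $\omega$.* Since $T^{j+1}\omega\le\eta_0^{-1}T^j\omega$, this holds for $T^k-1=\sum_{j<k}T^j\omega$.

The space $I$ is spanned by the first two types of element in (6) and by the elements $[f]T^j\omega$. Indeed, modulo these, every element of $R$ has the form $[g]-[h]$, and this lies in $I$ only if $g=h$. By rescaling, it suffices to consider two cases.

If $f+g<1$ on $K$, take $X=(f,g,1-f-g)$ and $k$ with $A^k\succeq X$. Then
$$0\le[f]+[g]-[f+g]\le[X]-1\le T^k-1.$$
If $f<1$ on $K$, take $X=(f,1-f)$ and $k$ with $A^k\succeq X$. Then
$$0\le[f]T^j\omega\le[X]T^{j+1}-[X]T^j\le T^{k+j+1}-1.$$

*Step 2: reduction to multiplicative functionals.* Call a linear functional $\Psi:I\to\mathbb R$ a *state* if $\Psi\ge0$ on $\mathcal C_\varepsilon$ and $\Psi(\omega)=1$. By Step 1, $\omega$ is an algebraic interior point of $\mathcal C_\varepsilon$, and the states form a convex set that is compact under pointwise convergence.

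Suppose the lemma fails. The Hahn–Banach and Krein–Milman theorems then give an extreme state with
$$\Psi(T^p-[Y]^m)\le0. \tag{7}$$

Let $x=T$, or let $x=[f]$ with $f$ rational and $0<f<1$ on $K$. For the corresponding $\eta_i$, multiplication by $x$ and by $1-\eta_ix$ both preserve $\mathcal C_\varepsilon$. Thus
$$\Psi=\eta_i\Psi(x\,\cdot)+\Psi((1-\eta_ix)\,\cdot)$$
is a sum of two functionals that are nonnegative on $\mathcal C_\varepsilon$. By Step 1, each is a nonnegative multiple of a state. Extremality gives
$$\Psi(xw)=\phi(x)\Psi(w)\quad(w\in I),\qquad\text{where }\phi(x)=\Psi(x\omega). \tag{8}$$

Extend $\Psi$ linearly to $R$ in any way. Each function $f\mapsto\Psi([f]T^k)$ is sublinear on $\mathcal P_+$, so it is continuous in each bounded degree. By density and scaling, (8) holds for every $x=[f]$, and hence for every $x\in R$.

Therefore $\phi:R\to\mathbb R$ is an algebra homomorphism that is nonnegative on $R_+$, and $f\mapsto\phi([f])$ is a character. Also,
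$$\phi(w)=\Psi(w\omega)=\phi(\omega)\Psi(w)\qquad(w\in I). \tag{9}$$

*Step 3: contradiction to (7).* We use the following observation. Let $\Phi$ be positively homogeneous and continuous on the affine elements of $\mathcal P_+$. Then $\Phi(\mathsf S_\lambda A)$ is a limit of values $\Phi(X)$, where $X$ runs over finite coarsenings of $\mathsf S_\lambda A$. This holds because the normalized outcomes lie in a compact convex subset of $\mathcal P_+$. Each such $X$ satisfies $T-[X]\in\mathcal C$.

Suppose $\phi(\omega)>0$. By (9), $\phi\ge0$ on $\mathcal C$. So $\phi$ is a convex character and $\phi(\mathsf S_\lambda A)\le\phi(T)$. Applying Lemma 5 and letting $\lambda\to1$ gives $\phi([Y])\le\phi(T)^\beta$. Since $\phi(T)>1$, we obtain $\phi(T^p-[Y]^m)>0$. This contradicts (7) and (9).

Suppose $\phi(\omega)<0$. Then $\phi$ is a concave character, and the same argument gives $\phi([Y])\ge\phi(T)^\beta$. Also $0\le\phi(T)<1$, while $\phi([Y])>0$ by Lemma 3. So $\phi(T^p-[Y]^m)<0$, again contradicting (7) and (9).

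Finally, suppose $\phi(\omega)=0$. Then $\phi$ vanishes on $I$, so $\phi(x)=(\sigma x)(z)$ for some $z\in\mathbb R^d$. Nonnegativity on $\mathcal P_+$ forces $z\in K$. Since $\mathcal P$ is a polynomial algebra, there is a unital homomorphism $\iota:\mathcal P\to R$ with $\sigma\iota=\mathrm{id}$. Put $\partial(x)=\Psi(x-\iota\sigma x)$. Then $\partial=\Psi$ on $I$, and (8) gives
$$\partial(xy)=\phi(x)\partial(y)+\phi(y)\partial(x),\qquad \partial(1)=0,\qquad\partial(T)=1.$$
The function $\partial(f):=\partial([f])$ is sublinear on $\mathcal P_+$. Consequently
$$\phi_\tau(f)=f(z)\exp\big(\tau\,\partial(f)/f(z)\big)$$
is a convex character for each $\tau>0$. Here we use that $(a,b)\mapsto ae^{\tau b/a}$ is sublinear and increasing in $b$.

Apply Lemma 5 to $\phi_\tau$. Both sides tend to one as $\tau\downarrow0$, and comparing first-order terms gives
$$\partial(\mathsf S_\lambda Y)\le\beta\,\partial(\mathsf S_\lambda A)\le\beta\,\partial(T)=\beta.$$
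Letting $\lambda\to1$, we find $\Psi(T^p-[Y]^m)=p-m\,\partial([Y])\ge p-m\beta>0$. This contradicts (7). ∎

The factors $1-\eta_iX_i$ have no operational meaning, but their inverses do: up to normalization, they describe a random number of additional tests. The next lemma exploits this. Put $L=\int\|a_r\|\,dr\ge1$.

**Lemma 7 (Superexponential Accuracy).** *Let $Y,p,m$ be as in Lemma 6, and let $0<\varepsilon\le1/L$. There is a constant $C_\varepsilon$ with the following property. For every $\ell\ge1$, some kernel applied to $A^{(p+1)\ell}$ yields outcome polynomials $g_{\mathbf t}$ satisfying*
$$\sum_{\mathbf t}\|g_{\mathbf t}-y_{\mathbf t}\|\le C_\varepsilon(\varepsilon L^{p+1})^\ell,$$
*where the $y_{\mathbf t}$ are the outcomes of $Y^{m\ell}$.*

**Proof.** Let $\Phi$ be any sublinear functional on $\mathcal P$ with $|\Phi(f)|\le\|f\|$. Define a linear functional on $R$ by
$$\Phi([f]T^k)=\int_{\Gamma^k}\Phi(fa_{\mathbf r})\,d\mathbf r.$$
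By (P1), it is nonnegative on $\mathcal C$.

Fix a representation of $T^p-[Y]^m$ as an element of $\mathcal C_\varepsilon$. It involves indices $i\le i_0$ and exponents $n_i\le n$. Consider the power series
$$Z=\prod_{i\le i_0}\Big(\frac{1-\eta_i}{1-\eta_iX_i}\Big)^n.$$
For $x\in R$, define $\Phi(Zx)$ term by term. The outcomes represented by $X_i$ have total norm at most $L^{k_i}$, and $\eta_iL^{k_i}\le1/2$. So the series converges absolutely.

Each product $Z\prod_i(1-\eta_iX_i)^{n_i}$ with $n_i\le n$ has nonnegative coefficients. Hence $\Phi(Zx(T^p-[Y]^m))\ge0$ for every $x\in R_+$. Taking $x=\sum_{j<\ell}T^{pj}[Y]^{m(\ell-1-j)}$ gives
$$\Phi(ZT^{p\ell})\ge\Phi(Z[Y]^{m\ell}).$$

Now $Z=\mathrm E\prod_iX_i^{N_i}$ for independent negative binomial variables $N_i$. Put $N=\sum_ik_iN_i$. Its law depends on neither $\ell$ nor $\Phi$, and $\mathrm E\,\varepsilon^{-N}<\infty$ because $\eta_i\varepsilon^{-k_i}=1/2$. Since $X_i-1$ and $T^{k_i}-X_i$ belong to $\mathcal C$, we obtain
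$$\Phi(Y^{m\ell})\le\mathrm E\,\Phi(A^{p\ell+N}).$$
The difference $\Phi(A^{p\ell+N})-\Phi(A^{(p+1)\ell})$ is nonpositive when $N\le\ell$. Otherwise it is at most $2L^{p\ell+N}\le2(\varepsilon L^{p+1})^\ell\varepsilon^{-N}$. Therefore
$$\Phi(Y^{m\ell})-\Phi(A^{(p+1)\ell})\le2(\varepsilon L^{p+1})^\ell\,\mathrm E\,\varepsilon^{-N}. \tag{10}$$

The tuples $(g_{\mathbf t})$ obtainable from $A^{(p+1)\ell}$ form a convex set. By duality, the distance from $(y_{\mathbf t})$ to this set is the supremum of
$$\sum_{\mathbf t}\chi_{\mathbf t}(y_{\mathbf t})-\sup_g\sum_{\mathbf t}\chi_{\mathbf t}(g_{\mathbf t})$$
over linear functionals $\chi_{\mathbf t}$ on $\mathcal P$ of norm at most one. Take $\Phi=\max_{\mathbf t}\chi_{\mathbf t}$. The first term is at most $\Phi(Y^{m\ell})$. The second equals $\Phi(A^{(p+1)\ell})$, since the best kernel selects a maximizing index for each reading. So (10) proves the lemma with $C_\varepsilon=3\,\mathrm E\,\varepsilon^{-N}$. ∎

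**Proof of Theorem 1.** Lemma 1(b) and (P3) show that $s(m)$ and $\beta=\beta(A,B)$ are finite and that $s(m)\ge\beta m$. The sequence $s(m)$ is subadditive, so $s(m)/m$ converges to its infimum. Fix $\delta>0$. It suffices to find one exact replacement with ratio below $\beta+2\delta$.

By Lemma 2, choose a small $\xi>0$ with $\beta(A,B_{-2\xi})\le\beta+\delta$. Take $U$ from Lemma 1(a), and put
$$Y=(B_{-2\xi})_U,\qquad Y'=(B_{-\xi})_U.$$
Then $\beta(A,Y)\le\beta+\delta$ and $Y'\succeq B$. The keep-or-redraw kernel from $Y$ to $Y'$ has all entries at least some $\tau>0$. Choose integers with
$$\beta+\delta<p/m<(p+1)/m<\beta+2\delta.$$

Take $\mu=0$ in (2), and send $z$ to infinity in a generic real direction. This shows that $\beta(A,Y)$ is at least the largest degree of an outcome of $Y$. Hence the outcomes of $(Y')^{m\ell}$ have degree at most $s=(p+1)\ell$.

Compose the kernel of Lemma 7 with $m\ell$ copies of the keep-or-redraw kernel. The resulting kernel $M$ has all entries at least $\tau^{m\ell}$. Its errors
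$$e_{\mathbf t}=y'_{\mathbf t}-\int M(\mathbf t\mid\mathbf r)\,a_{\mathbf r}\,d\mathbf r$$
have degree at most $s$ and sum to zero. Their norms are at most $C_\varepsilon(\varepsilon L^{p+1})^\ell$, because a stochastic matrix does not increase the total error.

Choose $\varepsilon$ with $\varepsilon(LH)^{p+1}<\tau^m$. For large $\ell$, Lemma 1(c) gives $|E_se_{\mathbf t}|\le\tau^{m\ell}$. Thus
$$M(\mathbf t\mid\mathbf r)+(E_se_{\mathbf t})(\mathbf r)$$
is nonnegative. It sums to one over $\mathbf t$, and it reproduces $(Y')^{m\ell}$ exactly. We conclude that $A^{(p+1)\ell}\succeq B^{m\ell}$. ∎

## 6. Discussion

### 6.1. Relation to Classification and Prevalence Estimation

The simplest quantity in our family is $F_{z,0}(A)=\int|a_r(z)|\,dr$. It already encodes both tasks considered in Ref. [1].

Let $q$ lie in the interior of $\Delta$, and let $\mathcal I_A(q)$ be the Fisher information matrix. Expanding the modulus gives
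$$\int|a_r(q+i\varepsilon v)|\,dr=1+\tfrac12\varepsilon^2\,v^{\mathrm T}\mathcal I_A(q)\,v+O(\varepsilon^4).$$
Hence $\mathcal I_B(q)\le\beta(A,B)\,\mathcal I_A(q)$ for every regular assay $B$. The familiar comparison of optimal variances is thus an infinitesimal part of the exchange rate.

For two classes, let $\mathcal E_A(q)=\int\min(q_1p_1,q_2p_2)\,dr$ be the optimal classification error. At the signed prevalence $z=(q_1,-q_2)/(q_1-q_2)$,
$$\int|a_r(z)|\,dr=\frac{1-2\mathcal E_A(q)}{|q_1-q_2|}. \tag{11}$$

**Corollary 1.** *Let $c=2$, and let $B$ be a regular assay with distinct class densities. Then $\lim s(m)/m\ge1$. Equality holds if and only if $\mathcal E_A(q)\le\mathcal E_B(q)$ at every prevalence.*

**Proof.** Taking $\mu=0$ and $z\to\infty$ gives $\beta(A,B)\ge1$. If $\beta(A,B)=1$, then (11) gives $\mathcal E_A\le\mathcal E_B$ for $q_1\ne q_2$, and continuity covers $q_1=q_2$. Conversely, this ordering of errors implies $A\succeq B$ by Blackwell's theorem for two states [2]. ∎

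**Remark 2.** A smaller Gershgorin radius does not imply even a finite exchange rate. Let $q$ be the positive fraction. A test with sensitivity and specificity $0.95$ has $K=[-1/18,19/18]$. A test with sensitivity $0.5$ and specificity $0.99$ has the outcome $0.01+0.49q$, which is negative at $q=-1/18$. By Remark 1, no survey using the first test exactly replaces a single use of the second.

### 6.2. Complex Prevalences Cannot Be Omitted

One might expect the formula for finitely many states to extend to surveys by taking a supremum over genuine prevalences. The following example shows that it does not, even when all real prevalences are admitted.

**Example (Inconclusive Versus Inaccurate Tests).** Let $c=2$, $w=q_1-q_2$, and $0<\theta<1$. Assay $A$ reveals the class with probability $\theta^2$ and is otherwise inconclusive. Assay $B$ always reports a class and is correct with probability $(1+\theta)/2$. Their outcomes are
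$$A:\ \ \theta^2\frac{1\pm w}2,\ \ 1-\theta^2;\qquad\qquad B:\ \ \frac{1\pm\theta w}2.$$
Here $K=[-1,1]$. The Fisher informations are $\theta^2/(1-w^2)$ and $\theta^2/(1-\theta^2w^2)$, so $A$ is at least as good by that measure at every prevalence. We claim that
$$\lim_{\theta\to0}\theta\,\beta(A,B)=\max_{v>0}\frac{\log(1+v^2)}{2v}=0.402\ldots. \tag{12}$$
If $z$ in Definition 4 is restricted to be real, the limit is $1/e=0.367\ldots$. If $z$ is restricted to genuine prevalences, the limit is $0$.

To prove this, let $\phi$ be either functional in (2), and put
$$x_\pm=\phi\Big(\frac{1\pm w}2\Big),\qquad y_\pm=\phi\Big(\frac{1\pm\theta w}2\Big),\qquad \hat y_\pm=\theta x_\pm+\frac{1-\theta}2.$$
With $u=x_++x_-$ and $h=y_++y_-$, we have $\phi(A)=1+\theta^2(u-1)$ and $\phi(B)=h$. In the sublinear case, $h\ge1$, $y_\pm\le\hat y_\pm$, and
$$y_+y_-\le\theta^2x_+x_-+\frac{1-\theta^2}4=\hat y_+\hat y_--\frac{\theta(1-\theta)(u-1)}2.$$
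All these inequalities reverse in the superlinear case.

In both cases the numbers $y_\pm,\hat y_\pm$ are at most $b=\frac12+\theta\max(u,1)$. Hence
$$\tfrac12\theta(1-\theta)|u-1|\le|\hat y_+\hat y_--y_+y_-|\le b\,\big(\theta|u-1|-|h-1|\big),$$
and so
$$|h-1|\le\theta|u-1|\min\{1,\,3\theta\max(u,1)\}. \tag{13}$$

Consider any sequence of divergences with $\theta\to0$. Put $Q=\theta\mathcal D(B)/\mathcal D(A)$, and pass to a subsequence on which $\theta u\to v\in[0,\infty]$.

If $v=0$, then (13) gives $Q\to0$. This case includes all superlinear functionals.

If $v=\infty$, put $V=\theta(u-1)$. Then $Q\le\theta\log(1+V)/\log(1+\theta V)$. This is at most $\log(1+V)/(V\log2)$ when $\theta V\le1$, and at most $\theta(1+\log_2(1/\theta))$ otherwise. Again $Q\to0$.

Suppose $0<v<\infty$. Then $\phi=F_{z,\mu}$ and $Q=(\log h)/v+o(1)$. Express $z$ in the coordinate $w$, and put $t=|\mu|$. Sublinearity of $x^{1+t}/y^t$ gives $u\ge|z|^{1+t}$. So we may assume $\theta z\to\zeta$ with $|\zeta|\le v$. We show that
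$$h\to\tfrac12\big(|1+\zeta|+|1-\zeta|\big). \tag{14}$$

First let $|z|\ge2$ along the sequence. Then $1+t\le\log u/\log|z|$ and $2y_\pm=|1\pm\theta z|^{1+t}e^{O(t\theta)}$. If $\zeta\ne0$, then $t\to0$, and (14) follows. If $\zeta=0$, considering $|z|\le\theta^{-1/2}$ and $|z|>\theta^{-1/2}$ separately gives $(1+t)\theta|z|\to0$. Again (14) follows.

Now let $|z|<2$, so that $\zeta=0$. For $|\vartheta|\le1/4$, put $\varsigma=\vartheta/(1+\vartheta\operatorname{Re}z)$. Then
$$\log\frac{\phi(1+\vartheta w)}{|1+\vartheta z|}=\frac t2\log\big(1+\varsigma^2(\operatorname{Im}z)^2\big)-\int\log\big(1+\varsigma(w-\operatorname{Re}z)\big)\,d\mu(w).$$
This expression is convex in $\varsigma$, because $|\varsigma\operatorname{Im}z|\le1$. It vanishes at zero. At $\vartheta=\pm1/4$ it is at most $\log(4u)$, since $\phi(1\pm w/4)\le3/4+u/2$. Its values at $\vartheta=\pm\theta$ are therefore bounded above by $O(\theta\log u)=o(1)$. Since $h\ge1$, this proves (14).

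The right side of (14) is at most $\sqrt{1+v^2}$. It is at most $\max(1,v)$ for real $z$, and it equals $1$ for $z\in[-1,1]$. These facts give the three upper bounds. The nonzero limits are attained with $\mu=0$, at $z=iv/\theta$ and $z=e/\theta$ respectively. ∎

**Remark 3.** The first limit is, by Theorem 1, the true cost of replacement. In this example that cost is asymptotically determined by a single purely imaginary value of $w$.

### 6.3. Other Targets

Theorem 1 does not require the target to have degree one, so it also covers regular pooled tests. Likewise, let $A$ be a coin of unknown bias $q$, and let $f$ be a polynomial with $0<f<1$ on $[0,1]$. The theorem gives the optimal number of tosses per output for producing independent coins of bias $f(q)$ by a fixed-length procedure. This is the amortized form of the block simulation problem studied in Ref. [11].

For assay targets, only one case lies between Remark 1 and Theorem 1: the outcomes are nonnegative on $K$ but not uniformly positive. The formula still has an exact meaning there. Every $B_\xi$ with $\xi>0$ is regular, and $\mathcal D(B_\xi)$ increases to $\mathcal D(B)$ as $\xi\downarrow0$. Therefore $\beta(A,B)$, which may be infinite, is the limit of the exchange rates for $B_\xi$ as the contamination tends to zero.

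### 6.4. Open Directions

We have not determined the rate in this boundary case without contamination. Our proof also gives neither an efficient conversion algorithm nor a bound on $s(m)-\beta m$ beyond $o(m)$. Finally, the example shows a wide gap between matching variances and exact replacement. It would be useful to know how the cost changes when an error $e^{-\gamma m}$ is allowed for a prescribed $\gamma>0$.
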